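# A Short Proof for Grammatical Inference of Linear Languages from Structural Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Takada (1987) showed that the regular control set of a canonical linear grammar can be identified in polynomial time, given a membership oracle and a representative sample for the parenthesized language. His algorithm makes at most $((3k+1)n)^2$ queries, where $k$ is the size of the alphabet and $n$ is the number of prefixes of the control words of the sample. We give a shorter proof, based on one recursive rule for splitting a partition of these prefixes. Correctness rests on a single induction, and needs no observation table, no closedness or consistency condition, and no construction of an isomorphism. Of the two conditions that define a canonical grammar, we assume only determinism. The same induction also verifies Takada's original algorithm.

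## 1. Introduction

Grammatical inference asks how a grammar can be recovered from examples of its language and answers to questions about it. For linear languages, Takada (1987) reduced this problem to one about finite automata, using the control sets of Ginsburg and Spanier (1968). His main theorem (Theorems 5.4–5.6 of his paper) concerns a canonical linear grammar whose derivations are displayed by brackets. Given a membership oracle for the bracketed strings and a sample that uses every production, the minimal automaton of the control set can be found with quadratically many queries and in polynomial time.

Takada's algorithm LID adapts the algorithm ID of Angluin (1981) for regular sets. Besombes and Marion (2004) treat the analogous problem for trees. The most concise proof for ID known to us is that of van Heerdt, Sammartino and Silva (2017, Theorem 17 and Section 4.2). Both their proof and Takada's start from a table of answers, with rows for the given words and their one-letter extensions, which is enlarged until it is consistent. One then shows that the table is closed and so defines an automaton. Finally one constructs a map between this automaton and the target, and proves that it respects transitions and is bijective.

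In this paper we remove these steps. Our algorithm LIS (Section 4.2) maintains a partition of the sample prefixes and one extra word. It follows a single rule: *when a test word cuts a block, try every word obtained by putting one letter in front of it.* This rule is exactly the step of an induction showing that the final blocks are the Nerode classes (Lemma 5.3). The transitions are then read from the sample. We assume that the grammar is deterministic and in normal form, but not that distinct variables generate distinct languages. Theorems 5.4–5.6 give Takada's conclusions with his bounds, and Corollary 5.7 gives them for LID itself. The only outside result they use is the Myhill–Nerode description of the minimal automaton.

The ingredients have earlier sources. The reduction in Sections 3 and 4.1 is Takada's, and we reprove it. Building tests by prefixing a letter, and adding an element for the dead state, are due to Angluin. Partition refinement and induction on the length of a distinguishing word go back to Moore (1956), and such an induction, with more cases, is Takada's Lemma 5.2. Letting only a successful step create further work is familiar from Hopcroft (1971) and Tzeng (1992). Pao and Carr (1978) already sought the target by merging sample prefixes. Our contribution is to combine these ideas so that the table and its lemmas become unnecessary.

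## 2. Preliminaries

Let $\Sigma$ be an alphabet of $k\ge1$ symbols, and put $s=3k+1$. We write $\lambda$ for the empty string and $\Pr(W)$ for the set of prefixes of members of $W$.

A grammar $G=\langle N,\Sigma,\Pi,S\rangle$ has variables $N$, a finite nonempty set $\Pi$ of context-free productions, and start symbol $S$. It is *linear* if each right side contains at most one variable. It is in *normal form* if each production has one of the forms
$$A\to aB,\qquad A\to Ba,\qquad A\to a,\qquad A\to\lambda \qquad (A,B\in N,\ a\in\Sigma).$$

DEFINITION. A grammar in normal form is *deterministic* if it has no two productions $A\to aB$, $A\to aB'$, and no two productions $A\to Ba$, $A\to B'a$, with $B\ne B'$.

Takada's *canonical* grammars are deterministic grammars in which, moreover, distinct variables generate distinct languages.

DEFINITION. The *parenthesis grammar* $[G]$ has a production $A\to[x]$ for each production $A\to x$ of $G$, where the brackets are new terminals. We identify corresponding productions of $G$ and $[G]$. A finite set $R_a\subseteq L([G])$ is a *representative sample* if each production occurs in a derivation of some member of $R_a$.

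Since $\Pi$ is nonempty, so is every representative sample.

Let $C$ be a regular set. A word $z$ *distinguishes* $x$ and $y$ if exactly one of $xz$ and $yz$ is in $C$. We write $x\equiv y$ if no word distinguishes them, and $\overline{x}$ for the class of $x$. Clearly $x\equiv y$ implies $xz\equiv yz$. By the Myhill–Nerode theorem (Hopcroft and Ullman, 1979), the minimal deterministic automaton of $C$, called its *canonical automaton*, has the classes as states. Its initial state is $\overline\lambda$, its final states are the classes of members of $C$, and a letter $\pi$ leads from $\overline{x}$ to $\overline{x\pi}$.

## 3. Representation by Control Sets

In this section we describe a linear grammar by a regular set.

DEFINITION. The *universal grammar* $G^0$ has one variable $S^0$. Its production set $\Pi^0$ consists of the $s$ productions
$$S^0\to aS^0,\qquad S^0\to S^0a,\qquad S^0\to a\quad(a\in\Sigma),\qquad S^0\to\lambda .$$
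We call these productions *labels*, and from now on a *word* is a sequence of labels. For a set $C$ of words, $L_C(G^0)$ is the set of terminal strings derived from $S^0$ by applying, in order, the labels of some word in $C$. The set $L_C([G^0])$ is defined likewise.

Let $G$ be in normal form. Its *graph* has as vertices the variables and a new vertex $f$. Each production is an edge from its left side to the variable on its right side, or to $f$ if there is none. The label of the edge is the production with every variable renamed $S^0$. No edge leaves $f$. The *control set* of $G$ is the set $C$ of words that label paths from $S$ to $f$.

**Theorem 3.1.** *The control set $C$ of a grammar $G$ in normal form is regular, and $L(G)=L_C(G^0)$ and $L([G])=L_C([G^0])$.*

*Proof.* The graph is a finite automaton accepting $C$. A sentential form has at most one variable, so the derivations of terminal strings from $S$ are exactly the paths from $S$ to $f$. Renaming every variable $S^0$ turns such a derivation into the one prescribed by the word on the path, and changes no terminal or bracket. ∎

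The next proposition shows that our hypotheses exclude no nonempty linear language. It is not used in the later proofs.

**Proposition 3.2.** *Every nonempty linear language is generated by a deterministic grammar in normal form that has a representative sample.*

*Proof.* Take a linear grammar for the language, and eliminate the productions $A\to B$ in the usual way. Replace each production $A\to ax$ that is not in normal form by $A\to aD$ and $D\to x$, with $D$ new. Treat $A\to xa$ symmetrically, and repeat until the grammar is in normal form.

Now take the nonempty sets of variables as new variables, with start symbol $\{S\}$. Give a set $X$ one production with label $\pi$ whenever some member of $X$ has such a production. The variable on its right side, if any, is the set of variables on the right sides of all these productions. The result is deterministic. This is the subset construction on the graph, so it preserves $C$, and by Theorem 3.1 it preserves the language.

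Finally, delete the productions that occur in no derivation of a terminal string from the start symbol. One bracketed string for each remaining production gives a representative sample. ∎

## 4. Inference by Splitting

For the rest of the paper, $G$ is a deterministic grammar in normal form, $C$ is its control set, and $R_a$ is a representative sample of $L([G])$. The algorithm is given $\Sigma$, $R_a$ and a membership oracle for $L([G])$.

### 4.1 Membership in the control set

Call a word $\alpha$ *complete* if it is nonempty and its last label is its only label with no variable on the right. These are the words that derive a terminal string from $S^0$ in $[G^0]$. We denote this string by $g(\alpha)$.

The string $g(\alpha)$ has exactly one of the forms
$$[a\,g(\beta)],\qquad [g(\beta)\,a],\qquad [a],\qquad [\,],$$
where $\beta$ is $\alpha$ without its first label. The form and the symbol $a$ reveal that label. So $g$ is injective, and we can invert it in linear time by removing brackets from the outside in.

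Every word of $C$ is complete, and $g(C)=L([G])$ by Theorem 3.1. Therefore
$$\alpha\in C\iff \alpha\text{ is complete and }g(\alpha)\in L([G]). \tag{1}$$
Thus membership in $C$ is decided with at most one query.

### 4.2 Inference Algorithm LIS

Let $d$ be the word consisting of the label $S^0\to\lambda$ written twice. No word beginning with $d$ is complete. Put
$$R_c=g^{-1}(R_a),\qquad n=|\Pr(R_c)|,\qquad P=\Pr(R_c)\cup\{d\}.$$
The algorithm maintains one global partition of $P$ into *blocks*.

```
Algorithm LIS

  procedure SPLIT(w):
    X := { u ∈ P | uw ∈ C } ;                     /* by (1) */
    if some block meets both X and P − X then
      begin
        cut every such block B into B ∩ X and B − X ;
        for every label π do SPLIT(πw)
      end

  begin
    start with P as the only block ;
    SPLIT(λ) ;
    output the automaton M defined below
  end.
```

The states of $M$ are the final blocks. The initial state is the block of $\lambda$, and a block is a final state if it meets $R_c$. If a block $B$ has a member $u$ with $u\pi\in\Pr(R_c)$, we choose one such $u$ and let $\pi$ lead from $B$ to the block of $u\pi$. Otherwise $\pi$ leads from $B$ to the block of $d$.

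**Example.** The productions $S\to aA$, $A\to Sb$, $S\to\lambda$ generate $\{a^ib^i\mid i\ge0\}$. Call their labels $p,q,e$. The sample $\{[a[[\,]b]]\}$ gives $R_c=\{pqe\}$ and $P=\{\lambda,p,pq,pqe,d\}$. Only three calls make a cut:

1. SPLIT$(\lambda)$ cuts off $\{pqe\}$.
2. SPLIT$(e)$ cuts off $\{\lambda,pq\}$.
3. SPLIT$(qe)$ separates $p$ from $d$.

The blocks $\{\lambda,pq\}$, $\{p\}$ and $\{pqe\}$ correspond to $S$, $A$ and $f$. The sample word supplies the three transitions between them.

## 5. Correctness and Effectiveness of LIS

We first bound the number of calls, and then identify the final blocks.

**Lemma 5.1.** *LIS halts after at most $1+sn$ calls of SPLIT, each with an argument of length at most $n$.*

*Proof.* Since $P$ has $n+1$ members, at most $n$ calls make a cut. Each of these makes $s$ further calls, with arguments one label longer than its own. The other calls make none. ∎

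**Lemma 5.2.** *For every word $x$ and label $\pi$, either $x\pi\equiv d$, or there is a word $u\equiv x$ with $u\pi\in\Pr(R_c)$. Consequently, every word is equivalent to a member of $P$.*

*Proof.* If $x\pi$ labels no path from $S$, then, like $d$, it has no extension in $C$. So $x\pi\equiv d$.

Otherwise the last edge of its path is a production, and so lies on the path of some word in $R_c$. Let $u\pi$ be the prefix of that word ending with this edge. Then $u$ and $x$ lead from $S$ to the same vertex. By determinism a word labels at most one path from $S$, so $u\equiv x$.

The consequence holds because $\lambda\in P$, and each word $x\pi$ is equivalent to $d$ or to $u\pi$. ∎

**Lemma 5.3.** *Two members of $P$ end in the same block if and only if they are equivalent.*

*Proof.* No call separates equivalent words. Conversely, suppose that $z$ distinguishes $u,v\in P$. We show by induction on $|z|$ that $u$ and $v$ get separated. If $z=\lambda$, the first call separates them.

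Let $z=\pi z'$. By Lemma 5.2, choose $u',v'\in P$ with $u'\equiv u\pi$ and $v'\equiv v\pi$. The word $z'$ distinguishes $u'$ and $v'$, so by induction some call SPLIT$(w)$ cuts them apart. Then $w$ distinguishes $u'$ and $v'$, and hence $\pi w$ distinguishes $u$ and $v$. Having made a cut, SPLIT$(w)$ calls SPLIT$(\pi w)$, after which $u$ and $v$ are in different blocks. ∎

**THEOREM 5.4.** *Let $G$ be a deterministic linear grammar in normal form, for instance a canonical one. Given a membership oracle and a representative sample for $L([G])$, LIS outputs the canonical automaton of the control set $C$ of $G$. This set satisfies $L([G])=L_C([G^0])$ and $L(G)=L_C(G^0)$.*

*Proof.* By Lemmas 5.2 and 5.3, the final blocks are the sets $\overline{x}\cap P$, one for each class $\overline{x}$. We identify each block with its class. The initial state of $M$ is $\overline\lambda$. The words of $C$ all lead to $f$, so they form a single class. This class contains the nonempty set $R_c$, and is therefore the only final state of $M$.

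If the block of $\overline{x}$ has a member $u$ with $u\pi\in\Pr(R_c)$, then $\pi$ leads to $\overline{u\pi}=\overline{x\pi}$. Otherwise $\pi$ leads to $\overline{d}$, which equals $\overline{x\pi}$ by Lemma 5.2. So $M$ is the canonical automaton. The two equalities are Theorem 3.1. ∎

**THEOREM 5.5.** *Under the same hypotheses, LIS makes at most $n(1+(3k+1)n)\le((3k+1)n)^2$ queries.*

*Proof.* A call makes at most $n$ queries, since $dw$ is never complete. By Lemma 5.1 the total is at most $n(1+sn)\le 2sn^2\le(sn)^2$. ∎

**THEOREM 5.6.** *Under the same hypotheses, LIS runs in time polynomial in $k$ and the total length $\ell$ of $R_a$.*

*Proof.* By Section 4.1, $R_c$ is computed in linear time, and $n\le\ell$. Each of the at most $1+sn$ calls handles $n+1$ words of length $O(n)$. The output has at most $s(n+1)$ transitions, each found by a search through $P$. ∎

This completes the proof of the main theorem. Since Takada states it for his particular algorithm, we show that our lemmas cover that algorithm as well.

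In our notation, LID keeps a set $W$ of words, initially $\{\lambda\}$. For each $x\in P\cup P\Pi^0$ it records the *row* $E(x)=\{w\in W\mid xw\in C\}$. The rows of $d$ and of the words $u\pi$ with $u\in R_c\cup\{d\}$ are empty and need no queries. (Takada represents all these words by one symbol $d_0$.)

As long as there are $u,v\in P$ with $E(u)=E(v)$, a label $\pi$, and a word $w$ in exactly one of $E(u\pi)$ and $E(v\pi)$, LID adds $\pi w$ to $W$. It then outputs the automaton whose states are the distinct rows. The initial state is $E(\lambda)$, the final states are the rows containing $\lambda$, and $\pi$ leads from $E(u)$ to $E(u\pi)$ for $u\in P$.

**Corollary 5.7.** *Under the hypotheses of Theorem 5.4, LID outputs the canonical automaton of $C$, makes at most $((3k+1)n)^2$ queries, and runs in time polynomial in $k$ and $\ell$.*

*Proof.* Each addition to $W$ increases the number of distinct rows of members of $P$. So $W$ has at most $n+1$ words, each of length at most $n$. At most $1+s(n-1)\le sn$ rows need queries. Hence there are at most $sn(n+1)\le(sn)^2$ queries, and exhaustive search for $u,v,\pi,w$ takes polynomial time.

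When LID stops, call $u,v\in P$ separated if $E(u)\ne E(v)$, and repeat the induction of Lemma 5.3. Its base holds because $\lambda\in W$. In its step, a word $w\in W$ that distinguishes $u'$ and $v'$ lies in exactly one of $E(u\pi)$ and $E(v\pi)$. Since LID has stopped, $E(u)\ne E(v)$.

Thus equality of rows coincides with $\equiv$ on $P$. Equivalent words have equal rows, so by Lemma 5.2 the same holds on $P\cup P\Pi^0$, and every class has a row. The output is therefore the canonical automaton as described in Section 2. ∎
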